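\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Retirement Planning with Percentile Guarantees\\ on Wealth and Benefits at Every Age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies a retirement fund whose guarantees are stated in percentiles: at every age, each percentile of wealth and of the benefit rate must stay above a prescribed level. Almost-sure floors and Value-at-Risk bounds at all ages are special cases. In general these constraints are not convex in the strategy, and dynamic programming in wealth does not apply. In a Black--Scholes market with positive interest rate and risk premium, we prove that an optimal plan exists in the weak formulation and is unique in law. The utilities of benefits and of running wealth need be neither concave nor continuous. They are nondecreasing and upper semicontinuous, satisfy a growth bound and a one-sided Lipschitz bound in time, and one of them has a slope locally bounded away from zero. The guaranteed levels are initially bounded and rise at a bounded rate, and the initial capital exceeds the least capital that meets them. The optimal plan is a feedback function of age and wealth, with a positive risky position and a benefit that is nondecreasing in wealth. Optimal wealth has a density at almost every age, and the value function is strictly concave. The proofs rest on one inequality, obtained by pooling the risks of an optimal relaxed plan with those of its delayed and enriched copies.

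\smallskip
\noindent\textbf{Mathematics Subject Classification:} 91G05; 91G10; 93E20; 35Q84
\end{abstract}

\section{Introduction}
Members of a pension scheme often learn about their prospects through percentiles. A projection reports the income in a median scenario and in an adverse one, and a solvency rule bounds the probability that wealth falls short of a given level. It is natural to ask how a fund should be managed if such figures are promised for every age of retirement.

Ren, Wang, Wong and Yam \cite{RWWY} recently solved a retirement problem with almost-sure floors on wealth and on the benefit rate, in which fees and bequest produce a running utility of wealth. Two features of their work motivate this article. First, they assess the protection given by the floors through the 5th and 20th percentiles of wealth and benefits over time. This suggests making the percentiles themselves the guarantee. Second, their value function is strictly concave although their utility of wealth need not be concave. They derive this from an ordinary differential equation. We show that it reflects a property of the market which persists when no such equation is available, and which makes the problem with percentile guarantees well posed.

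\subsection{A Model of Retirement Planning with Percentile Guarantees}
Let $r>0$ be the interest rate net of fees and $\theta>0$ the market price of risk. The fund pays a benefit rate $b(t)\ge0$ and holds a risky position $Z(t)$, measured as the amount invested times the volatility. Its value satisfies
\begin{equation}\label{eq:wealth}
\mathrm dX(t)=\bigl(rX(t)-b(t)+\theta Z(t)\bigr)\md t+Z(t)\md W(t),\qquad X(0)=x_0,\qquad X\ge0.
\end{equation}
The manager maximizes
\begin{equation}\label{eq:objective}
\mE\int_0^\infty\bigl[U_1(t,b(t))+U_2(t,X(t))\bigr]\md t,
\end{equation}
where the dependence on $t$ includes discounting and mortality. The constraints are
\begin{equation}\label{eq:guarantee}
\mP\bigl(X(t)<g(t,u)\bigr)\le u,\qquad \mP\bigl(b(t)<k(t,u)\bigr)\le u,\qquad t\ge0,\quad u\in(0,1).
\end{equation}
Thus $g(t,u)$ and $k(t,u)$ are the guaranteed $u$-quantiles at age $t$. The choice $g\equiv\alpha x_0$, $k\equiv b_0$ gives the floors of \cite{RWWY}. Multiplying both by $\one_{\{u\ge0.05\}}$ requires the same floors with probability $95\%$ at each age. Any number of such layers may be imposed together.

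\subsection{Related Works}
Almost-sure floors with a running utility of wealth are studied in \cite{DFG,RWWY}. Related Hamilton--Jacobi--Bellman (HJB) equations are reduced to semilinear equations in \cite{FGG,BCLY}. These methods need wealth to be a sufficient state variable, whereas \eqref{eq:guarantee} constrains its law.

For a percentile constraint at a single terminal date, the problem is static. Basak and Shapiro \cite{BS} solve it for one Value-at-Risk bound; when the bound is binding, optimal wealth has an atom at the floor. General terminal problems can be treated by distributional pricing and the quantile formulation \cite{Dybvig,HZ}. Risk constraints at finitely many dates appear in \cite{KSt,JKT}. Kl\"uppelberg and Pergamenchtchikov \cite{KP} bound the Value-at-Risk at all dates, which is the closest constraint to ours, but they optimize power utility over deterministic strategies. The recalculated limits of \cite{CHI} are of a different kind, since they constrain the current position.

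In stochastic control, Daudin \cite{Daudin} treats a smooth constraint on the law at all times, with a controlled drift and a fixed diffusion coefficient. Duality under expectation constraints is developed in \cite{PTZ}, and \cite{GLLN} uses the Fokker--Planck equation to reach a prescribed terminal wealth distribution. Occupation measures \cite{KS} are a standard route to optimal relaxed controls. In our problem, however, the diffusion control is unbounded and has no direct cost, and the convexity usually needed to remove the relaxation is absent. We know of no published existence or uniqueness theorem that covers \eqref{eq:wealth}--\eqref{eq:guarantee}.

\subsection{Contributions}
\subsubsection{Main Results}
We work under Assumptions \ref{a:utility}--\ref{a:capital} below. They require monotone utilities with controlled growth and time dependence, one of them strictly increasing at a locally positive rate; guarantees that rise at a bounded rate; and some capital in excess of the minimum. No concavity is required. The probability space is part of the plan, so the formulation is weak.

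Theorem \ref{thm:exist} shows that an optimal plan exists and that every optimal plan has the form $b=\beta(t,X)$, $Z=\zeta(t,X)$, with $\beta$ nondecreasing in wealth and $\zeta>0$. Optimal wealth has a density at almost every age, in contrast with the atom in \cite{BS}. The value function is strictly concave. Theorem \ref{thm:unique} shows that the optimal plan is unique in law and that its wealth is a Markov process. Corollary \ref{cor:stable} recovers the solution with almost-sure floors as the confidence level tends to $100\%$.

\subsubsection{Methodology}
We first relax the problem by allowing randomized controls and fair side bets. A position $Z$ adds variance at rate $Z^2$ and earns the premium $\theta Z$. A given amount of variance therefore earns most when it is spread evenly over all scenarios with the same age and wealth. We show that any other allocation loses utility in proportion to the forgone premium. We apply this to mixtures of copies of an optimal plan that start later and hold extra cash. These copies meet the guarantees, and their cost is linear in the size of the shift. The result is the comparison inequality of Theorem \ref{thm:compare}.

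Shifts spread over many scales then show that the optimum takes no side bets and is never out of the market. Shifts at a single scale give enough regularity of $\zeta$ to prove uniqueness for the associated Fokker--Planck equation.

Obtaining regularity from translates of an optimizer is a classical idea; see \cite{Santambrogio}. Our uniqueness argument is a commutator estimate in the spirit of \cite{DL,CET}, and the passage from marginals to path laws follows the scheme of \cite{Figalli}.

\subsection{Outline}
Section \ref{sec:form} states the assumptions. Section \ref{sec:relax} introduces relaxed plans and proves the comparison inequality. Section \ref{sec:exist} proves existence and the properties of optimal plans, and Section \ref{sec:unique} proves uniqueness. Section \ref{sec:concl} concludes. Two auxiliary lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec:form}
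A \emph{plan with capital $a\ge0$} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ on it, and progressively measurable processes $b\ge0$ and $Z$. We require that $\int_0^T(b+Z^2)\md t<\infty$ a.s.\ for every $T$, and that the solution of \eqref{eq:wealth} with $X(0)=a$ stays nonnegative.

The functions $g,k:[0,\infty)\times(0,1)\to[0,\infty)$ are nondecreasing in $u$. A plan is \emph{admissible} if it satisfies the wealth constraints in \eqref{eq:guarantee} for every $t$ and the benefit constraints for a.e.\ $t$. Let $V(a)$ be the supremum of \eqref{eq:objective} over admissible plans with capital $a$. For $p\in(0,1)$, put
\[
\kappa(p):=rp+\frac{p\,\theta^2}{2(1-p)}.
\]

\begin{assumption}\label{a:utility}
The functions $U_1,U_2:[0,\infty)^2\to\mR$ are upper semicontinuous, and nondecreasing in their second argument.
\begin{enumerate}
\item[(i)] There are $C_0>0$, $\gamma\in(0,1)$ and $\delta>\kappa(\gamma)$ such that, for $i=1,2$ and $s,t,y\ge0$,
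\[
|U_i(t,y)|\le C_0e^{-\delta t}(1+y)^\gamma,\qquad U_i(t+s,y)\ge U_i(t,y)-C_0\,s\,e^{-\delta t}(1+y)^\gamma .
\]
\item[(ii)] For at least one $i$ and every $K$, there is $c>0$ such that $U_i(t,y')-U_i(t,y)\ge c(y'-y)$ whenever $t\le K$ and $y\le y'\le K$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:guarantee}
The functions $g(0,\cdot)$ and $k(0,\cdot)$ are bounded. There is $L>0$ such that
\[
g(t+s,u)\le g(t,u)+Ls,\qquad k(t+s,u)\le k(t,u)+Ls,\qquad s,t\ge0,\quad u\in(0,1).
\]
\end{assumption}

\begin{assumption}\label{a:capital}
We have $x_0>\underline x:=\inf\{a\ge0:\text{some plan with capital $a$ is admissible}\}$.
\end{assumption}

\begin{remark}
\begin{enumerate}
\item[(i)] Let $\lambda(t)$ be a deterministic force of mortality, and let $w(t)$ be the discount factor times the survival probability. In the notation of \cite{RWWY}, their objective corresponds to $U_1(t,b)=w(t)U_{c,1}(b)$ and
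\[
U_2(t,x)=w(t)\bigl[U_{m,1}(\kappa_1x)+\lambda(t)U_{m,2}(\kappa_2x)+\lambda(t)U_{c,2}((1-\kappa_2)x)\bigr].
\]
For constant $\lambda$, the hypotheses of their existence theorems imply Assumption \ref{a:utility}, once the utilities are extended affinely below the floors. For the Makeham law, $w$, $w\lambda$ and their derivatives decay faster than any exponential, so the bound on $\delta$ is no restriction.
\item[(ii)] Indexed guarantees $e^{\nu t}g$ and $e^{\nu t}k$, with $0<\nu<r$, are also covered. Dividing $(X,b,Z)$ by $e^{\nu t}$ replaces $r$ by $r-\nu$, and the transformed utilities satisfy Assumption \ref{a:utility} with $\delta-\nu\gamma$ in place of $\delta$.
\item[(iii)] Assumption \ref{a:capital} holds, for example, if $\sup g<x_0$ and $\sup k<rx_0$. It always implies $g(0,\cdot)\le x_0$.
\end{enumerate}
\end{remark}

From now on, Assumptions \ref{a:utility}--\ref{a:capital} are in force. The letters $c$ and $C$ denote positive constants that may change from line to line.

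\section{Relaxation Method and Comparison Inequality}\label{sec:relax}
\subsection{Relaxed Plans}
Let $\mH=[0,\infty)^2$ be the set of pairs $(t,x)$, and let $\mH_K=[0,K]^2$. We consider measures in the variables $(t,x,b,z)\in\mH\times[0,\infty)\times\mR$, and write $\Pi$ for the $(t,x)$-marginal. The drift of wealth is denoted by $m:=rx-b+\theta z$.

\begin{definition}
A relaxed plan with capital $a$ is a pair $(\Gamma,S)$, where $\Gamma=\Gamma_t(\mathrm dx,\mathrm db,\mathrm dz)\md t$ with probability measures $\Gamma_t$, and $S$ is a nonnegative measure on $\mH$. Both $S$ and $\Pi((b+z^2)\Gamma)$ are finite on every $\mH_K$, and
\begin{equation}\label{eq:FP}
\varphi(0,a)+\int\Bigl(\varphi_t+m\varphi_x+\tfrac12z^2\varphi_{xx}\Bigr)\md\Gamma+\int\varphi_{xx}\md S=0,\qquad\varphi\in C_c^\infty(\mR^2).
\end{equation}
It is admissible if $\Gamma_t(x<g(t,u))\le u$ and $\Gamma_t(b<k(t,u))\le u$ for a.e.\ $t$ and all $u$.
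\end{definition}

Put $J(\Gamma):=\int[U_1(t,b)+U_2(t,x)]\md\Gamma$, and let $\bar V(a)$ be the supremum of $J$ over admissible relaxed plans with capital $a$.

Every plan gives a relaxed plan with $S=0$, namely its \emph{occupation measure} $\Gamma_t=\mathrm{Law}(X(t),b(t),Z(t))$. Indeed, the bounded process $e^{-X}$ has drift at least $e^{-X}(b+Z^2/4)-r-\theta^2$, which gives the local finiteness, and It\^o's formula gives \eqref{eq:FP}. Hence $V\le\bar V$.

The measure $S$ represents side bets, that is, variance which earns no premium. It also accounts for discarded money. For a locally finite measure $E$ on $\mH$, define $\cD E(\mathrm dt,\mathrm dx):=E(\mathrm dt\times[0,x])\md x$. Then
\begin{equation}\label{eq:discard}
\int\varphi_{xx}\md(\cD E)=-\int\varphi_x\md E,
\end{equation}
so a term $\cD E$ in $S$ amounts to discarding the cash flow $E$.

Relaxed plans can be \emph{mixed}. Given a measurable family with bounded capitals $a_i$ and a probability measure $\pi$ on the indices, put $a=\int a_i\md\pi$. Average the pairs $(\Gamma^i,S^i)$, and add to the second component the initial lottery
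\begin{equation}\label{eq:lottery}
\delta_0(\mathrm dt)\Bigl[\int(x-a_i)^+\md\pi-(x-a)^+\Bigr]\md x\ \ge0 .
\end{equation}
Since $\varphi(0,a)=\int(x-a)^+\varphi_{xx}(0,x)\md x$, the result is a relaxed plan with capital $a$. Mixing preserves admissibility and averages $J$.

For a relaxed plan, write $\mu=\Pi\Gamma=\mu_t(\mathrm dx)\md t$ and $A:=S+\frac12\Pi(z^2\Gamma)$, and set
\[
F(t,x):=\mu_t([0,x)),\qquad P(t,x):=\int(x-y)^+\mu_t(\mathrm dy),\qquad j(t,y):=\int_{\{x<y\}}m\md\Gamma_t .
\]
For $t<0$ we take $\mu_t=\delta_a$, and let $A$, $j$ and $\Pi(m\Gamma)$ vanish. Integrating \eqref{eq:FP} once and twice in $x$ gives, in the sense of distributions on $\mR^2$,
\begin{equation}\label{eq:FP2}
\partial_tF=\partial_xA-\Pi(m\Gamma),\qquad \partial_tP=A-j .
\end{equation}
Testing the second identity in time shows that $A([0,T]\times\cdot\,)$ is absolutely continuous for every $T$.

We write $\Gamma^n\to\Gamma$ if the probability measures $e^{-t}\Gamma^n$ converge weakly to $e^{-t}\Gamma$. The next two lemmas are proved in Appendix \ref{app}.

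\begin{lemma}\label{lem:moment}
Let $p\in(0,1)$ and $\kappa>\kappa(p)$. There is $C$ such that every relaxed plan with capital $a$ satisfies $\int(1+x)^p\md\mu_t\le e^{\kappa t}(1+a)^p$ for a.e.\ $t\ge0$, and
\[
\int e^{-\kappa t}(1+x)^p\Bigl[1+\frac b{1+x}+\frac{z^2}{(1+x)^2}\Bigr]\md\Gamma+\int e^{-\kappa t}(1+x)^{p-2}\md S\le C(1+a)^p .
\]
\end{lemma}

\begin{lemma}\label{lem:compact}
The functional $J$ is bounded on relaxed plans with bounded capital. Every sequence $(\Gamma^n,S^n)$ of relaxed plans with capital $a$ has a subsequence such that $\Gamma^n\to\Gamma$ and $J(\Gamma)\ge\limsup_nJ(\Gamma^n)$, where $(\Gamma,S)$ is a relaxed plan with capital $a$. If the terms of the sequence are admissible, so is the limit.
\end{lemma}

To return from measures to processes, we use the superposition principle of Bogachev, R\"ockner and Shaposhnikov \cite[Theorem 1.1]{BRS} in the following form.

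\begin{lemma}\label{lem:super}
Let $\mu=\mu_t\md t$ with probability measures $\mu_t$ on $[0,\infty)$. Let $\ell$ and $\xi$ be Borel functions on $\mH$ such that, for every $T$,
\[
\operatorname*{ess\,sup}_{t\le T}\int\sqrt x\md\mu_t+\int_{\{t\le T\}}\Bigl[\frac{|\ell|}{1+x}+\frac{\xi^2}{(1+x)^2}\Bigr]\md\mu<\infty .
\]
Suppose that $\varphi(0,a)+\int(\varphi_t+\ell\varphi_x+\frac12\xi^2\varphi_{xx})\md\mu=0$ for all $\varphi\in C_c^\infty(\mR^2)$. Then $\mathrm dX=\ell(t,X)\md t+\xi(t,X)\md W$, $X(0)=a$, has a weak solution $X\ge0$ with $\mathrm{Law}(X(t))=\mu_t$ for a.e.\ $t$.
\end{lemma}

The cited theorem concerns weakly continuous flows on bounded intervals. Here the equation and the moment bound provide a weakly continuous version with $\mu_0=\delta_a$, and solutions on consecutive intervals can be concatenated.

\subsection{The Cost of an Uneven Allocation of Risk}
A \emph{portion} of a relaxed plan $(\Gamma,S)$ is a pair $(\Gamma',\sigma)$ such that $0\le\Gamma'\le\Gamma$, the measure $\Pi\Gamma'$ is absolutely continuous, and $0\le\sigma(t,x)\md t\md x\le S$. Let $f_i$ be the density of $\Pi(z^i\Gamma')$ for $i=0,1,2$, and define
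\[
G(\Gamma',\sigma):=\sqrt{f_0(f_2+2\sigma)}-f_1 .
\]
By the Cauchy--Schwarz inequality, $G\ge0$. The quantity $\theta G$ is the extra premium earned when all the variance of the portion, including its side bets, is carried by one common position at each $(t,x)$.

\begin{proposition}\label{prop:cost}
For every $K$ there is $C_K$ such that every portion of every admissible relaxed plan $(\Gamma,S)$ with capital $a>0$ satisfies
\[
\int_{\mH_K}G(\Gamma',\sigma)\md t\md x\le C_K\bigl(\bar V(a)-J(\Gamma)\bigr).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Pooling the risk.} We may restrict the portion to $\mH_K$ and set $\sigma=0$ where $f_0=0$. In the part $\Gamma'$ of $\Gamma$, replace $z$ by $\sqrt{(f_2+2\sigma)/f_0}$. Put
\[
E:=\theta G\md t\md x,\qquad R:=S-\sigma\md t\md x\ge0 .
\]
By \eqref{eq:discard}, the modified measure and $R+\cD E$ form a relaxed plan. Its $(t,x,b)$-marginal is unchanged, and we call it $\Gamma$ again. It suffices to prove that $\bar V(a)\ge J(\Gamma)+c\,E(\mH)$, where $c$ depends only on $K$ and the data of the problem.

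\textbf{Step 2: Approximation by diffusions.} Delay this relaxed plan by a time $s$, taking $(x,b,z)=(a,ra,0)$ on $[0,s)$, and average over $s$ uniform on $(0,1/n)$. Mix the result with the plan $b=0$, $Z=X$ started at $a$, giving the latter weight $1/n$. We obtain a relaxed plan $(\Gamma^n,R^n+\cD E^n)$, which need not be admissible. We have $\Gamma^n\to\Gamma$, and $\liminf_nJ(\Gamma^n)\ge J(\Gamma)$ by Assumption \ref{a:utility}(i). The measure $E^n$ has mass $(1-1/n)E(\mH)$ and is carried by $[0,K+1]\times[0,K]$.

The measure $E^n$ is absolutely continuous. So is $R^n$, because $R([0,T]\times\cdot\,)$ is absolutely continuous and the delay has a density. The geometric Brownian component makes Lebesgue measure on $\mH$ absolutely continuous with respect to $\mu^n=\Pi\Gamma^n$. Let bars denote conditional means under $\Gamma^n$ given $(t,x)$, and put
\[
q:=\frac{\mathrm dE^n}{\mathrm d\mu^n},\qquad \xi:=\Bigl(\overline{z^2}+2\frac{\mathrm dR^n}{\mathrm d\mu^n}\Bigr)^{1/2}\ge|\bar z| .
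\]
By Lemmas \ref{lem:moment} and \ref{lem:super}, the $\mu^n_t$ are the marginals of a solution of
\[
\mathrm dX=(rX-\bar b+\theta\bar z-q)\md t+\xi\md W,\qquad X(0)=a.
\]

\textbf{Step 3: Saving the extra premium.} Let $I(t):=\int_0^tq(s,X(s))\md s$ and $Y:=I\wedge1$. We keep $Y$ in the bank and pay out its interest. Precisely, let $\tilde\Gamma^n_t$ be the law of $(X(t)+Y(t),\,b+rY(t),\,z)$, where $(b,z)$ is drawn from $\Gamma^n(\cdot\mid t,X(t))$. By It\^o's formula, $\tilde\Gamma^n$ belongs to a relaxed plan with capital $a$. Its side bets consist of the variance $\xi^2-\overline{z^2}$ and the discarded cash flow $q\one_{\{I\ge1\}}$.

The constants below depend on neither $n$ nor the plan. The drift of $e^{-X}$ is at least $e^{-X}(q+\bar b)-r-\theta^2/2$. Hence, for stopping times $\tau\le K+2$,
\begin{equation}\label{eq:bmo}
\mE\Bigl[\int_\tau^{K+2}e^{-X}(q+\bar b)\md t\Bigm|\cF_\tau\Bigr]\le C_1 .
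\end{equation}
Take $\tau=\inf\{t:I(t)\ge1\}\wedge(K+2)$. Since $q$ vanishes for $x>K$ and for $t>K+1$,
\begin{equation}\label{eq:saved}
E^n(\mH)=\mE I(\infty)\le\mE Y(\infty)+C_1e^K\,\mP(I(\infty)\ge1)\le(1+C_1e^K)\,\mE Y(\infty).
\end{equation}

The process $e^{-\kappa(1/2)t}\sqrt{1+X(t)}$ is a nonnegative supermartingale. We can therefore choose $K'$ such that $\mP(\sup_{[s,K+2]}X>K'\mid\cF_s)\le\frac12$ on $\{X(s)\le K\}$. Let $K'':=4C_1e^{K'}$ and
\[
T:=\int_{K+1}^{K+2}\one_{\{X(t)\le K'\}}\,\Gamma^n\bigl(b\le K''\mid t,X(t)\bigr)\md t .
\]
By \eqref{eq:bmo} and Markov's inequality, $\mE[T\mid\cF_s]\ge\frac14$ on $\{X(s)\le K\}$ for $s\le K+1$. The process $Y$ increases only at such times. Monotonicity of the utilities, Assumption \ref{a:utility}(ii) and \eqref{eq:saved} now give
\[
J(\tilde\Gamma^n)-J(\Gamma^n)\ge c\,\mE[Y(\infty)T]=c\,\mE\int_0^{K+1}\mE[T\mid\cF_s]\md Y(s)\ge c'E^n(\mH).
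\]

\textbf{Step 4: Passage to the limit.} By Lemma \ref{lem:compact}, a subsequence of $\tilde\Gamma^n$ converges to a relaxed plan $\tilde\Gamma$ with capital $a$ and $J(\tilde\Gamma)\ge J(\Gamma)+c'E(\mH)$. The wealth and benefit marginals of $\tilde\Gamma^n_t$ stochastically dominate those of $\Gamma^n_t$. This passes to the limit for a.e.\ $t$, by testing with products of a nonnegative $\eta(t)\in C_c$ and a bounded continuous nondecreasing function of $x$ or of $b$. Hence $\tilde\Gamma$ is admissible, and $J(\tilde\Gamma)\le\bar V(a)$.
\end{proof}

\subsection{Comparison with Shifted Plans}
Put $M:=L\max\{1,1/r\}$, $\bar k:=L+\sup_uk(0,u)$ and
\[
\mathcal C:=\{(s,y):0\le s\le1,\ y\ge Ms\}.
\]
Let $(\Gamma,S)$ be an admissible relaxed plan with capital $a\ge\sup_ug(0,u)$. For $(s,y)\in\mathcal C$, we define a copy that starts $s$ later and holds $y$ more. On $\{t\ge s\}$, let $\Gamma^{s,y}$ be the image of $\Gamma$ under
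\[
(t,x,b,z)\mapsto(t+s,\ x+y,\ b+Ls,\ z).
\]
On the \emph{initial segment} $\{t<s\}$, take $x=a+y+\bar k(s-t)$, $b=rx+\bar k$ and $z=0$. Let $S^{s,y}$ be the translate by $(s,y)$ of $S+(ry-Ls)\cD(\Pi\Gamma)$.

By \eqref{eq:FP} and \eqref{eq:discard}, $(\Gamma^{s,y},S^{s,y})$ is a relaxed plan with capital $a+y+\bar ks$. It is admissible by Assumption \ref{a:guarantee}. By Assumption \ref{a:utility} and the moment bounds, $J(\Gamma^{s,y})\ge J(\Gamma)-Cs$.

Assumption \ref{a:capital} provides an admissible plan with capital $a_0<x_0$. Shifting it by $(0,x_0-a_0)$ and applying Lemma \ref{lem:compact}, we see that $\bar V(x_0)$ is finite and attained. An \emph{optimal relaxed plan} is a maximizer for this capital.

\begin{theorem}[Comparison inequality]\label{thm:compare}
Under Assumptions \ref{a:utility}--\ref{a:capital}, let $(\Gamma,S)$ be an optimal relaxed plan. For a compactly supported probability measure $\pi$ on $\mathcal C$, let $(\Gamma^\pi,S^\pi)$ be the corresponding mixture of shifted plans. Then every portion $(\Gamma',\sigma)$ of $(\Gamma^\pi,S^\pi)$ satisfies
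\begin{equation}\label{eq:compare}
\int_{\mH_K}G(\Gamma',\sigma)\md t\md x\le C_K\int y\md\pi ,
\end{equation}
where $C_K$ depends on neither $\pi$ nor the portion.
\end{theorem}

\begin{proof}
Put $\bar y=\int y\md\pi$. Since $s\le y/M$ on $\mathcal C$, the mixture has a capital $a\in[x_0,x_0+C\bar y]$ and satisfies $J(\Gamma^\pi)\ge\bar V(x_0)-C\bar y$. Mixing also shows that $\bar V$ is concave on $[a_0,\infty)$. Therefore
\[
\bar V(a)-\bar V(x_0)\le\frac{\bar V(x_0)-\bar V(a_0)}{x_0-a_0}\,(a-x_0)\le C\bar y .
\]
Proposition \ref{prop:cost} gives \eqref{eq:compare}.
\end{proof}

\section{Existence and Properties of the Optimal Plan}\label{sec:exist}
\subsection{The Main Result on Existence}
\begin{theorem}\label{thm:exist}
Let $r,\theta>0$, and let Assumptions \ref{a:utility}--\ref{a:capital} hold.
\begin{enumerate}
\item[(i)] An optimal plan exists, and $V(x_0)=\bar V(x_0)$. Every optimal relaxed plan is the occupation measure of an optimal plan.
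\item[(ii)] For every optimal plan there are Borel functions $\zeta:\mH\to(0,\infty)$ and $\beta:\mH\to[0,\infty]$, with $\beta(t,\cdot)$ nondecreasing, such that
\[
Z(t)=\zeta(t,X(t)),\qquad b(t)=\beta(t,X(t)),\qquad \mathrm dt\otimes\mathrm d\mP\text{-a.e.}
\]
Moreover, $X(t)$ has a density for a.e.\ $t$.
\item[(iii)] The value function $V$ is strictly concave on $(\underline x,\infty)$.
\end{enumerate}
\end{theorem}

In the following three propositions, $(\Gamma,S)$ is an arbitrary optimal relaxed plan. For $\Lambda\ge1$ and $\varepsilon>0$, we use the weight
\[
\nu(s):=\varepsilon s^{-2}\,\one_{[2\varepsilon,\,2\varepsilon e^\Lambda]}(s).
\]
It satisfies
\begin{equation}\label{eq:nu}
\int\nu\md s\le\tfrac12,\qquad\int s\,\nu\md s=\varepsilon\Lambda,\qquad\int\sqrt\nu\md s=\sqrt\varepsilon\,\Lambda .
\end{equation}
Shifts with this weight cost an amount of order $\varepsilon\Lambda$. In the presence of side bets or of a zero position, they will gain an amount of order $\varepsilon\Lambda^{3/2}$.

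\subsection{Absence of Side Bets}
\begin{proposition}\label{prop:S}
We have $S=0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Location of the side bets.} We use the coordinates $(t,w)$ with $w=x-Mt$, and mark functions and measures in these coordinates by a tilde. Since $\partial_xP=F$, the identity \eqref{eq:FP2} becomes
\[
\tilde A=\partial_t\tilde P+\tilde\jmath-M\tilde F .
\]
In particular, $\tilde P$ is locally of bounded variation. By slicing \cite[Theorems 3.103 and 3.107]{AFP}, for a.e.\ $w$ the function $\tilde P(\cdot,w)$ has a right-continuous version $p_w\ge0$ of locally bounded variation, and $\tilde A=\tilde A_w(\mathrm dt)\md w$ with
\[
0\le\tilde A_w=\mathrm dp_w+(\tilde\jmath-M\tilde F)(t,w)\md t .
\]
Consider the set $\{t:p_w(t)=0\}$. There the diffuse part of $\mathrm dp_w$ vanishes \cite[Proposition 3.92]{AFP}, and the jumps of $p_w$ are nonpositive. Also $j=F=0$ wherever $P=0$. Hence $\tilde A_w$ does not charge this set. As $S\le A$, we conclude that $p_w(t)>0$ for $\tilde S$-a.e.\ $(t,w)$.

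Suppose that $S\ne0$. By right-continuity and the inequality $P\le xF$, there are constants $K$, $c_0>0$, $s_0\in(0,1)$ and a finite nonzero restriction $S_0$ of $\tilde S$ with the following property. For $S_0$-a.e.\ $(t,w)$ and a.e.\ $s\in(0,s_0)$, the point with coordinates $(t+s,w)$ lies in $\mH_K$, and
\begin{equation}\label{eq:Fpos}
\tilde F(t+s,w)\ge c_0 .
\end{equation}
Write $S_0=n(w)\,Q_w(\mathrm dt)\md w$ with probability measures $Q_w$.

\textbf{Step 2: The comparison.} Given $\Lambda$, choose $\varepsilon$ so small that $2\varepsilon e^\Lambda\le s_0$ and $\varepsilon\Lambda\le\frac12$. Let $\pi$ consist of three parts: the shifts $(s,Ms)$ with weight $\nu(s)\md s$; the shifts $(0,y)$, $0\le y\le K$, with weight $(\varepsilon\Lambda/K)\md y$; and the remaining mass at $(0,0)$. Then $\int y\md\pi\le(M+K)\varepsilon\Lambda$.

Let $\Gamma'$ be the contribution of the second part to $\Gamma^\pi$. Then
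\[
f_0=\frac{\varepsilon\Lambda}KF\quad\text{a.e.\ on }\mH_K,\qquad\int_{\mH_K}|f_1|\md t\md x\le\varepsilon\Lambda\,\Pi(|z|\Gamma)(\mH_K).
\]
The first part shows that $S^\pi\ge\sigma\md t\md x$, where $\tilde\sigma(t,w)=n(w)\int\nu(t-\tau)\,Q_w(\mathrm d\tau)$. By Jensen's inequality,
\[
\sqrt{\tilde\sigma(t,w)}\ge\sqrt{n(w)}\int\sqrt{\nu(t-\tau)}\,Q_w(\mathrm d\tau).
\]
Together with \eqref{eq:nu} and \eqref{eq:Fpos}, this gives
\[
\int_{\mH_K}\sqrt{2f_0\sigma}\md t\md x\ge\sqrt{\frac{2c_0\varepsilon\Lambda}K}\;\sqrt\varepsilon\,\Lambda\int\sqrt{n(w)}\md w=c\,\varepsilon\Lambda^{3/2}.
\]
Thus \eqref{eq:compare} yields $c\,\varepsilon\Lambda^{3/2}\le C\varepsilon\Lambda$, with $c$ and $C$ independent of $\varepsilon$ and $\Lambda$. This is false for large $\Lambda$.
\end{proof}

\subsection{Market Participation and Feedback Form}
\begin{proposition}\label{prop:z}
We have $\Gamma(z=0)=0$.
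\end{proposition}

\begin{proof}
Otherwise, for some $K$, the restriction $\Gamma^\circ$ of $\Gamma$ to $\{z=0,\ t\le K,\ x\le K-1\}$ is nonzero. Write $\Pi\Gamma^\circ=\mu^\circ=\mu^\circ_t\md t$. Given $\Lambda$, choose $\varepsilon$ with $2\varepsilon e^\Lambda\le1$. Let $\pi$ give weight $\nu(y)\md y$ to the shifts $(0,y)$, and the remaining mass to $(0,0)$.

Let $\Gamma'$ be the part of $\Gamma^\pi$ formed by the translates of $\Gamma^\circ$ with $y>0$. Then $f_1=f_2=0$ and $f_0(t,x)=\int\nu(x-x')\,\mu^\circ_t(\mathrm dx')$. The shifted plans discard the interest $ry$. Hence we may take
\[
\sigma(t,x)=r\int N(x-x')\,\mu^\circ_t(\mathrm dx'),\qquad N(y):=\int_{-\infty}^ys\,\nu(s)\md s .
\]
On the support of $\nu$ we have $N(y)=\varepsilon\log(y/2\varepsilon)$. By the Cauchy--Schwarz inequality,
\[
\int_{\mH_K}\sqrt{2f_0\sigma}\md t\md x\ge\sqrt{2r}\,\mu^\circ(\mH)\int\sqrt{\nu N}\md y=\tfrac23\sqrt{2r}\,\mu^\circ(\mH)\,\varepsilon\Lambda^{3/2}.
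\]
By \eqref{eq:compare}, the left-hand side is at most $C_K\varepsilon\Lambda$. This is again false for large $\Lambda$.
\end{proof}

Fix a smooth probability density $\omega$ with compact support in $(0,1)\times(M,M+1)$. For $0<h\le1$, the density $\omega_h(s,y):=h^{-2}\omega(s/h,y/h)$ is supported in $\mathcal C$. A superscript $h$ denotes convolution with $\omega_h$ on $\mR^2$.

We shall use the following identity twice. Suppose that $D$ is bounded and that $\partial_tD=\partial_x\alpha-v$ on $\mR^2$, for locally finite signed measures $\alpha$ and $v$. Multiplying the mollified equation by $\chi D^h$, where $\chi\in C_c^\infty(\mR^2)$, gives
\begin{equation}\label{eq:energy}
\iint\chi\,\alpha^h\,\partial_xD^h=\iint\Bigl[\tfrac12\chi_t(D^h)^2-\chi_x\alpha^hD^h-\chi\,v^hD^h\Bigr].
\end{equation}

\begin{proposition}\label{prop:feedback}
The measure $\Pi\Gamma$ has a density $\rho$. There are functions $\zeta$ and $\beta$ as in Theorem \ref{thm:exist}(ii) such that $z=\zeta(t,x)$ and $b=\beta(t,x)$ hold $\Gamma$-a.e.
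\end{proposition}

\begin{proof}
We begin with a form of Krylov's estimate. By \eqref{eq:FP2}, we may apply \eqref{eq:energy} with $D=F$, $\alpha=A$, $v=\Pi(m\Gamma)$ and $\chi\ge0$. The right-hand side stays bounded as $h\to0$. Moreover, $(\Pi(|z|\Gamma)^h)^2\le2A^h\,\partial_xF^h$ by the Cauchy--Schwarz inequality. Hence $\Pi(|z|\Gamma)$ has a locally square integrable density. By Proposition \ref{prop:z}, $\Pi\Gamma$ has a density $\rho$.

Now $(\Gamma,0)$ is a portion of $(\Gamma,S)$, and Proposition \ref{prop:cost} gives $\sqrt{f_0f_2}=f_1$ a.e. Equality in the Cauchy--Schwarz inequality shows that $z=\zeta(t,x)\ge0$ holds $\Gamma$-a.e. By Proposition \ref{prop:z}, we may take $\zeta>0$.

Let $B_t$ be the quantile function of $b$ under $\Gamma_t$, with $B_t(0)=0$ and $B_t(1)=\infty$, and put $\beta(t,x):=B_t(F(t,x))$. Since $\mu_t$ has no atoms for a.e.\ $t$, the variables $b$ and $\beta(t,x)$ have the same law under $\Gamma_t$. The integral of $b$ over an event of probability $u$ is at least $\int_0^uB_t$. Therefore
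\[
\Sigma(t,y):=\int_{\{x<y\}}\bigl(b-\beta(t,x)\bigr)\md\Gamma_t\ge0 ,
\]
and $\int(b-\beta)\varphi_x\md\Gamma=-\iint\Sigma\,\varphi_{xx}$. If we replace $b$ by $\beta(t,x)$ and add $\Sigma\md t\md x$ to $S$, we thus obtain another optimal relaxed plan. Proposition \ref{prop:S} gives $\Sigma=0$ a.e. So $\beta(t,x)$ is the conditional mean of $b$ given $(t,x)$. As the two have the same law, equality holds in Jensen's inequality for the strictly convex function $e^{-b}$. Hence $b=\beta(t,x)$ holds $\Gamma$-a.e.
\end{proof}

\subsection{Reconstruction of the Optimal Plan}
\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take an optimal relaxed plan. By Propositions \ref{prop:S} and \ref{prop:feedback} and Lemma \ref{lem:moment}, Lemma \ref{lem:super} applies with $\ell=rx-\beta+\theta\zeta$ and $\xi=\zeta$. It yields a plan whose occupation measure is $\Gamma$. This plan satisfies \eqref{eq:guarantee} for a.e.\ $t$.

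For any $t>0$, choose such times $t_n\uparrow t$. By Assumption \ref{a:guarantee},
\[
\mP\bigl(X(t_n)+L(t-t_n)<g(t,u)\bigr)\le u .
\]
Continuity of $X$ and Fatou's lemma give the wealth constraints at $t$. They hold at $t=0$ because $g(0,\cdot)\le x_0$. The plan is therefore admissible, and its value is $\bar V(x_0)\ge V(x_0)$. This proves (i).

By (i), the occupation measure of any optimal plan is an optimal relaxed plan. So (ii) follows from Proposition \ref{prop:feedback}.

These results apply to every capital above $\underline x$. Mix optimal plans for two different capitals in $(\underline x,\infty)$, with positive weights. The initial lottery \eqref{eq:lottery} is nonzero, so the mixture is not optimal, by Proposition \ref{prop:S}. This proves (iii).
\end{proof}

\section{Uniqueness of the Optimal Plan}\label{sec:unique}
\subsection{The Main Result on Uniqueness}
\begin{theorem}\label{thm:unique}
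Let $r,\theta>0$, and let Assumptions \ref{a:utility}--\ref{a:capital} hold. Then the functions $\beta$ and $\zeta$ in Theorem \ref{thm:exist} can be chosen to be the same for all optimal plans. The law of $(X,W)$ is the same for all optimal plans, and $X$ is a Markov process.
\end{theorem}

A common feedback is easily obtained by mixing. The difficulty is that $\zeta$ is so far only measurable, with no local bounds from above or away from zero. The standard uniqueness theorems for the wealth equation therefore do not apply. We obtain the missing regularity from \eqref{eq:compare}.

\subsection{Uniqueness for the Fokker--Planck Equation}
Let $\Gamma$ be an optimal relaxed plan with density $\rho$ and feedback $(\beta,\zeta)$. We extend $\rho$ by zero outside $\mH$, and now write $m=rx-\beta+\theta\zeta$.

\begin{proposition}\label{prop:FP}
Let $d$ be a measurable function on $\mR^2$ such that $|d|\le N\rho$ for a constant $N$, and $\int d(t,x)\md x=0$ for a.e.\ $t$. If
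\[
\partial_td+\partial_x(md)=\tfrac12\partial_{xx}(\zeta^2d)
\]
in the sense of distributions on $\mR^2$, then $d=0$ a.e.
\end{proposition}

\begin{proof}
Put $D(t,x):=\int_{-\infty}^xd(t,y)\md y$ and $\alpha:=\frac12\zeta^2d$. Then $\partial_tD=\partial_x\alpha-md$. On $\{\rho^h>0\}$, define
\[
\zeta_h:=\sqrt{(\zeta^2\rho)^h/\rho^h}>0,\qquad G_h:=\zeta_h\rho^h-(\zeta\rho)^h\ge0 ,
\]
and set both equal to zero elsewhere.

\textbf{Step 1: The estimate provided by optimality.} We claim that, for every $K$,
\begin{equation}\label{eq:small}
\lim_{h\to0}\int_{\mH_K}\zeta_h\rho^h\,G_h\md t\md x=0 .
\end{equation}
Apply \eqref{eq:compare} with $\pi=\omega_h\md s\md y$ and $\sigma=0$, taking for $\Gamma'$ the measure $\Gamma^\pi$ without its initial segments. Then $f_i=(\zeta^i\rho)^h$, so
\[
\int_{\mH_K}G_h\md t\md x\le Ch .
\]

Since each $\mu_t$ has mass one, $\rho^h\le C/h$. By Theorem \ref{thm:exist}, we may take the $\mu_t$ to be the marginals of a continuous process started at $x_0$. Then $P$ is continuous on $\mR^2$. By \eqref{eq:FP2}, for $t\le K$ and every interval $I\subset[0,K]$,
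\[
A([t-h,t]\times I)=\int_I\Bigl[P(t,x)-P(t-h,x)+\int_{t-h}^tj(s,x)\md s\Bigr]\md x\le\epsilon(h)\,|I| ,
\]
where $\epsilon(h)\to0$ does not depend on $t$ or $I$. Here we used the uniform continuity of $P$ on compact sets and the local integrability in time of $\sup_{x\le K}|j(\cdot,x)|$. The support of $\omega_h$ lies in a square of side $h$, so $(\zeta^2\rho)^h=2A^h\le C\epsilon(h)/h$ on $\mH_K$. Consequently,
\[
\zeta_h\rho^h=\sqrt{(\zeta^2\rho)^h\rho^h}\le C\sqrt{\epsilon(h)}/h\qquad\text{on }\mH_K ,
\]
and \eqref{eq:small} follows.

\textbf{Step 2: The energy inequality.} Fix a point where $\rho^h>0$, and regard the value of $\zeta_h$ there as a constant. At this point,
\[
\bigl((\zeta-\zeta_h)^2\rho\bigr)^h=2\zeta_hG_h,\qquad\bigl((\zeta+\zeta_h)^2\rho\bigr)^h\le4\zeta_h^2\rho^h .
\]
By the Cauchy--Schwarz inequality, the commutator
\[
R_h:=\alpha^h-\tfrac12\zeta_h^2d^h=\tfrac12\bigl((\zeta^2-\zeta_h^2)d\bigr)^h
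\]
satisfies $R_h^2\le2N^2\zeta_h^3\rho^hG_h$. Therefore
\[
\alpha^hd^h=\tfrac12\zeta_h^2(d^h)^2+R_hd^h\ge\tfrac14\zeta_h^2(d^h)^2-2N^2\zeta_h\rho^hG_h .
\]
Where $\rho^h=0$, both sides vanish.

Insert this bound in \eqref{eq:energy}, with $v=md$ and $\chi\ge0$, and let $h\to0$. On the left, we use \eqref{eq:small} and Fatou's lemma, noting that $\zeta_hd^h\to\zeta d$ a.e.\ on $\{\rho>0\}$. On the right, $\alpha^h$ and $(md)^h$ converge in $L^1_{\rm loc}$, and $D^h\to D$ boundedly a.e. We obtain
\[
\tfrac14\iint\chi\zeta^2d^2\le\iint\Bigl[\tfrac12\chi_tD^2-\chi_x\alpha D-\chi(rx-\beta+\theta\zeta)Dd\Bigr]<\infty .
\]
We have $|\theta\zeta Dd|\le\frac14\zeta^2d^2+\theta^2D^2$ and $Dd=\frac12\partial_x(D^2)$. If $\chi_x\le0$ for $x\ge0$, an integration by parts in the term containing $rx$ gives
\begin{equation}\label{eq:final}
0\le\iint\Bigl[\bigl(\tfrac12\chi_t+(\theta^2+\tfrac r2)\chi\bigr)D^2-\chi_x\alpha D+\chi\beta Dd\Bigr].
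\end{equation}

\textbf{Step 3: Removal of the cutoff.} Take $\chi(t,x)=\eta(t)\psi(x/n)$ with nonnegative $\eta,\psi\in C_c^\infty(\mR)$. Here $\psi$ equals $1$ on $[0,1]$, is nonincreasing on $[0,\infty)$ and vanishes on $[2,\infty)$. We use Lemma \ref{lem:moment} with $p=3/4$. For a.e.\ $t$ in the support of $\eta$,
\[
|D(t,x)|\le N\mu_t([x,\infty))\le C(1+x)^{-3/4},\qquad x\ge0.
\]
Hence $D^2$ and $\beta Dd$ are integrable over this strip. Furthermore,
\[
\iint|\chi_x\alpha D|\le Cn^{-1/2}\iint\eta\,\zeta^2(1+x)^{-5/4}\rho\longrightarrow0\qquad\text{as }n\to\infty .
\]

For each $c>0$, the set $\{x\ge0:\beta(t,x)>c\}$ is empty or a half-line with some endpoint $x_c$. In the latter case, the integral of $Dd$ over it equals $-\frac12D(t,x_c)^2$. Integrating in $c$ shows that $\int\beta Dd\md x\le0$ for a.e.\ $t$. Letting $n\to\infty$ in \eqref{eq:final}, we get
\[
0\le\iint\bigl(\tfrac12\eta'+(\theta^2+\tfrac r2)\eta\bigr)D^2 .
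\]
For any $T$, we can choose $\eta$ positive on $[0,T]$ with $\eta'\le-(2\theta^2+r+2)\eta$ on $[0,\infty)$. Since $D=0$ for $t<0$, this gives $\iint\eta D^2\le0$. Thus $D=0$, and so $d=0$.
\end{proof}

\subsection{Uniqueness in Law and Stability}
\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $X^1$ and $X^2$ be the wealth processes of two optimal plans. The average $\Gamma$ of their occupation measures is an optimal relaxed plan. Let $\rho$, $\beta$ and $\zeta$ be given by Proposition \ref{prop:feedback}. Each occupation measure is at most $2\Gamma$, so both plans use the feedback $(\beta,\zeta)$.

Fix $t_0\ge0$. For $i=1,2$, let $\Phi^i\ge0$ be a bounded random variable of mean one, determined by $X^i$ up to time $t_0$. Put $\mu^i_t:=\mE[\Phi^i;X^i(t)\in\cdot\,]$. By It\^o's formula, $(\mu^i_t)_{t\ge t_0}$ solves the Fokker--Planck equation with coefficients $m$ and $\zeta$. For a.e.\ $t$, it has a density bounded by $2\|\Phi^i\|_\infty\rho$. If $\mu^1_{t_0}=\mu^2_{t_0}$, the difference of the densities, extended by zero for $t<t_0$, satisfies the hypotheses of Proposition \ref{prop:FP}. By continuity of paths, we conclude that
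\begin{equation}\label{eq:propagate}
\mu^1_{t_0}=\mu^2_{t_0}\quad\Longrightarrow\quad\mu^1_t=\mu^2_t\ \text{ for all }t\ge t_0 .
\end{equation}

Suppose that the laws of $(X^i(t_1),\dots,X^i(t_n))$ agree, where $0=t_1<\dots<t_n$; this is true for $n=1$. Apply \eqref{eq:propagate} with $t_0=t_n$, taking for $\Phi^i$ the same function of these two vectors. It follows that the laws still agree after a later date is added. Hence $X^1$ and $X^2$ have the same law. In particular, all optimal plans have the same wealth marginals, so one pair $(\beta,\zeta)$ serves for all of them. Since $\zeta>0$, we have $\mathrm dW=(\mathrm dX-m\md t)/\zeta$, so the law of $(X,W)$ is also unique.

Finally, take $X^1=X^2=X$ and $\Phi^2=\mE[\Phi^1\mid X(t_0)]$ in \eqref{eq:propagate}. This gives the Markov property.
\end{proof}

\begin{corollary}\label{cor:stable}
Under the hypotheses of Theorem \ref{thm:unique}, let $(g_n,k_n)$ be guarantees that satisfy Assumption \ref{a:guarantee} and increase pointwise to $(g,k)$. Then the optimal values and the optimal occupation measures for $(g_n,k_n)$ converge to those for $(g,k)$.
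\end{corollary}

\begin{proof}
Assumption \ref{a:capital} holds for the weaker guarantees, and their optimal occupation measures satisfy $J(\Gamma^n)\ge V(x_0)$. By Lemma \ref{lem:compact}, every subsequence has a further subsequence with a limit $\Gamma$ such that $J(\Gamma)\ge\limsup J(\Gamma^n)$. This limit is admissible for each $(g_n,k_n)$, and hence for $(g,k)$. So it is optimal and the values converge. By Theorems \ref{thm:exist}(i) and \ref{thm:unique}, the limit does not depend on the subsequence.
\end{proof}

For example, take $g_n=\alpha x_0\one_{\{u\ge1/n\}}$ and $k_n=b_0\one_{\{u\ge1/n\}}$, with $\alpha<1$ and $b_0<rx_0$. The limit is then the optimum under the almost-sure floors of \cite{RWWY}.

\begin{remark}
Uniqueness depends on the risk premium. Suppose that $\theta=0$, $g=k=0$, $U_2=0$ and $U_1(t,b)=e^{-rt}U(b)$. Let $U$ be concave, strictly increasing, of order at most $b^\gamma$ at infinity, and affine near $rx_0$. The budget constraint $\mE\int_0^\infty e^{-rt}b\md t\le x_0$ and Jensen's inequality bound the objective by $U(rx_0)/r$. This bound is attained by $b=rX$ for every martingale $X=x_0+\int Z\md W$ that stays close enough to $x_0$.
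\end{remark}

\section{Conclusion}\label{sec:concl}
We have studied a retirement fund that guarantees percentiles of wealth and benefits at every age. In a Black--Scholes market with positive interest rate and risk premium, and under Assumptions \ref{a:utility}--\ref{a:capital}, the problem has an optimal plan that is unique in law, even for non-concave and discontinuous utilities. The plan depends only on age and current wealth, holds a positive risky position almost everywhere, and would not be improved by access to fair lotteries. The setting includes the time-dependent floors and age-dependent mortality raised in \cite{RWWY}, within the stated assumptions, although we do not construct a classical solution of an HJB equation.

Three questions remain open. We have not shown that optimal wealth is adapted to the filtration of $W$. Assumption \ref{a:guarantee} excludes upward jumps of the guaranteed levels, and hence a constraint imposed at one future date only. Finally, the proof gives no formula for $\beta$ and $\zeta$. Since \eqref{eq:FP}, the constraints and the objective are linear in $(\Gamma,S)$, linear programming is a natural way to compute them.

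\appendix
\section*{Appendix}
\section{Proofs for the Statements in Section \ref{sec:relax}}\label{app}
\subsection{Proof of Lemma \ref{lem:moment}}
Let $\psi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\phi_n$ by $\phi_n(0)=1$ and $\phi_n'(x)=p(1+x)^{p-1}\psi(x/n)$. Then $\psi(x/n)(1+x)^p\le\phi_n(x)\le(1+x)^p$, and
\[
(1+x)\phi_n'\le p\,\phi_n,\qquad -(1+x)\phi_n''\ge(1-p)\phi_n' .
\]
In particular, $(\phi_n')^2\le\frac p{1-p}\phi_n|\phi_n''|$. Since $\kappa>\kappa(p)$, Young's inequality gives $c>0$, independent of $n$, such that
\[
\Psi_n:=\kappa\phi_n-m\phi_n'+\tfrac12z^2|\phi_n''|\ge c\bigl(\phi_n+z^2|\phi_n''|\bigr)+b\,\phi_n' .
\]

Let $\eta$ be smooth, nonincreasing and compactly supported on $[0,\infty)$, with $\eta(0)=1$. The function $\phi_n$ is constant for large $x$, and the $\Gamma_t$ are probability measures. We may therefore use $e^{-\kappa t}\eta(t)\phi_n(x)$ in \eqref{eq:FP}, which gives
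\[
\phi_n(a)=\int e^{-\kappa t}|\eta'|\phi_n\md\Gamma+\int e^{-\kappa t}\eta\,\Psi_n\md\Gamma+\int e^{-\kappa t}\eta\,|\phi_n''|\md S .
\]
All integrands are nonnegative, so we may let $n\to\infty$ by Fatou's lemma. Letting $|\eta'|$ approximate a point mass gives the first assertion. Letting $\eta\uparrow1$ gives the second.

\subsection{Proof of Lemma \ref{lem:compact}}
Choose $p\in(\gamma,1)$ and $\kappa$ with $\kappa(p)<\kappa<\delta$. Since $b^p\le b(1+x)^{p-1}+(1+x)^p$, Lemma \ref{lem:moment} gives
\[
\int e^{-\kappa t}\bigl[(1+x)^p+(1+b)^p\bigr]\md\Gamma\le C(1+a)^p
\]
for every relaxed plan with capital $a$. This bounds $J$. Together with the bound on $z^2$, it shows that the measures $e^{-t}\Gamma^n$ are tight. Thus $\Gamma^n\to\Gamma$ along a subsequence, and the time marginal of $\Gamma$ is Lebesgue measure. Since $p>\gamma$ and $\kappa<\delta$, the contribution of large $t+x+b$ to $J(\Gamma^n)$ is uniformly small. Upper semicontinuity of $U_1$ and $U_2$ then gives $J(\Gamma)\ge\limsup_nJ(\Gamma^n)$.

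Along a further subsequence, we have vague limits on $\mH$,
\[
S^n\to S^\infty,\qquad\Pi(b\Gamma^n)\to\Pi(b\Gamma)+E_1,\qquad\Pi(z^2\Gamma^n)\to\Pi(z^2\Gamma)+E_2 .
\]
Here $E_1,E_2\ge0$ by lower semicontinuity. The local bound on $z^2$ gives $\Pi(z\Gamma^n)\to\Pi(z\Gamma)$. By \eqref{eq:discard}, equation \eqref{eq:FP} holds for $\Gamma$ with $S=S^\infty+\cD E_1+\frac12E_2$.

Finally, suppose that the $\Gamma^n$ are admissible, and fix a rational $u$. The function $g(t,u)-Lt$ is monotone in $t$. Hence the set $\{x<g(t,u)\}$ differs from a relatively open set only at countably many times. For nonnegative $\eta\in C_c([0,\infty))$, the portmanteau theorem gives
\[
\int\eta(t)\,\Gamma_t\bigl(x<g(t,u)\bigr)\md t\le u\int\eta(t)\md t .
\]
So the wealth constraints hold for a.e.\ $t$ and all rational $u$. They extend to all $u$ by approximation from above, because $g$ is nondecreasing in $u$. The benefit constraints are treated in the same way.

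\end{document}
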